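# Spurious Maxima of the Population Likelihood in Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximum likelihood estimation of a determinantal point process (DPP) on $n$ items when the model is correctly specified and the data are unlimited. Brunel, Moitra, Rigollet and Urschel conjectured a description of the critical points which would rule out spurious local maxima. Further critical points have since been found in small models, leaving open how many local maxima there are, how poor they can be, and whether they obstruct learning.

We prove that the largest possible number of strict local maxima is $2^{\Theta(n^3)}$. A local maximum can lie at Kullback–Leibler divergence $2^{\Omega(n)}$ from the target, although independent fair coins always achieve at most $n\log 2$. Spurious maxima also occur for kernels with condition number arbitrarily close to one, and for Gaussian random kernels with probability tending to one. Finally, for any initialization law with a density, there are targets that gradient flow recovers with probability at most $2^{-\binom{n-1}{2}}+o(1)$.

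## 1 Introduction

A basic question in statistical learning is whether the nonconcavity of a likelihood is still an obstacle once sampling noise and misspecification are removed. DPPs, a standard model for diverse subsets [17], are a natural test case. They are identifiable up to a finite group, and in practice they are fitted by local search [8, 18].

A positive definite $n\times n$ matrix $L$ defines a random set $S\subseteq[n]$ with probabilities $\det L_S/\det(I+L)$. In terms of the *marginal kernel* $K=L(I+L)^{-1}$, these are the polynomials

$$P_K(S)=(-1)^{n-|S|}\det(K-I_{S^c}),\qquad K\in\mathcal K:=\{K=K^\top:\ 0\prec K\prec I\},$$

where $I_{S^c}$ is the diagonal indicator matrix of $S^c$. For a target $K^*\in\mathcal K$, the population log-likelihood and the divergence from the target are

$$\Phi(K)=\sum_{S\subseteq[n]}P_{K^*}(S)\log P_K(S),\qquad \mathcal D(K)=\Phi(K^*)-\Phi(K).\tag{1}$$

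A local maximum of $\Phi$ is *spurious* if $\mathcal D>0$ there. The map $L\mapsto K$ is a diffeomorphism, so both parameterizations have the same critical points and local maxima.

Brunel, Moitra, Rigollet and Urschel [3] showed that deleting the entries of $K^*$ between the blocks of a partition gives a critical point, which is a saddle unless it is a global maximum. They conjectured that these *partial decouplings* are, up to signs, the only critical points [3, Conjecture 12]. Every local maximum would then be global. Our results show how far the landscape is from this picture.

**Theorem 1** (Informal). *Spurious maxima of (1) can occur if and only if $n\ge3$. Moreover:*

- *The largest number of strict local maxima is $2^{\Theta(n^3)}$.*
- *A strict local maximum can have $\mathcal D\ge 2^{n/4}$ for large $n$.*
- *There are targets arbitrarily close to $L^*=I$ with exactly $2^{\binom{n-1}2}$ inequivalent local maxima. Gaussian random targets have spurious maxima with high probability.*
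- *Randomly initialized gradient flow can do as badly as guessing the signs of the kernel. From the moment-matching initialization, it can remain at divergence $\Omega(n)$ from a well-conditioned target.*

The smallest case is already instructive. Take $n=3$, and let $K^*$ have diagonal entries $1/2$ and off-diagonal entries $-\varepsilon/2$, with $\varepsilon$ small. There are exactly 27 critical points, of which 11 are partial decouplings. Eight are local maxima, and they form two orbits of the symmetry group. One orbit is global. The other has $\mathcal D=8\varepsilon^6+O(\varepsilon^7)$.

**Critical points of DPP likelihoods.** Friedman, Sturmfels and Zubkov [7] disproved the conjecture of [3] by counting critical points and computing them for small models. We know of no earlier result on the growth rate of the number of local maxima of (1), on their worst-case divergence, or on the probability that gradient flow reaches them. Maximum likelihood is NP-hard for worst-case data [11], but such data need not come from a DPP. For Gaussian mixtures, the corresponding questions about the population likelihood were answered in [15].

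**Projection kernels and cycle signs.** When $K$ is constrained to be a projection of rank $k$, the likelihood is $-\infty$ wherever a Plücker coordinate vanishes. Each remaining region of the Grassmannian therefore contains a constrained maximum. This is known from the study of the squared Grassmannian by Devriendt, Friedman, Reinke and Sturmfels [4] and by Friedman [6], who solves the rank-two case. These barriers are absent from the convex set $\mathcal K$, where $\Phi$ is finite everywhere. That signs along cycles are the statistically difficult part of a kernel is known from [21].

The proofs have three main ingredients.

- Moving a projection into $\mathcal K$ loses likelihood at first order, and changes the conditional law on $k$-sets only at second order. Consequently, the constrained maxima survive in the full model.
- Near $L^*=I$, a rescaling makes the critical point equations nondegenerate, and the analytic implicit function theorem gives all critical points and their Hessians. Arjevani and Field [2] use this device for symmetry-breaking minima of ReLU networks.
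- A blow-up at the independent kernel shows that gradient flow fixes its signs before the signs of the target can influence it.

**Organization of the paper.** Section 2 gives general properties of $\Phi$. Section 3 treats targets near projections, Section 4 well-conditioned targets, and Section 5 gradient flow. The proofs are in the appendix.

## 2 Symmetry and the likelihood

For $s\in\{\pm1\}^n$, let $D_s=\operatorname{diag}(s)$. The law $P_K$ is invariant under $K\mapsto D_sKD_s$, and we call kernels in the same orbit *equivalent*. Two kernels define the same law exactly when they are equivalent [16, 3]. Thus the global maxima form the orbit of $K^*$. Every orbit has at most $2^{n-1}$ elements.

We have $P_K([n])=\det K$ and $P_K(\emptyset)=\det(I-K)$. Hence $\Phi\to-\infty$ at the boundary of $\mathcal K$, and its superlevel sets are compact.

**Lemma 1.**

1. *For every target, $\Phi$ has at most $(n2^{n+1})^{n(n+1)/2}$ strict local maxima.*
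2. *For almost every target, $\Phi$ has finitely many critical points. All its local maxima are then strict.*
3. *If $n\le2$, every local maximum is global.*

We shall also use the coordinate $M=2K-I$, which ranges over symmetric matrices with operator norm $\|M\|<1$. Encode $S$ by $s\in\{\pm1\}^n$, with $s_i=1$ if and only if $i\in S$. Then

$$P_M(s)=2^{-n}f_M(s),\qquad f_M(s)=\det(I+D_sM)=\sum_{J\subseteq[n]}\det M_J\prod_{i\in J}s_i.\tag{2}$$

For a partition $[n]=H\sqcup J$, taking a Schur complement gives

$$P_M(s)=P_{M_J}(s_J)\,P_{M_{H|s_J}}(s_H),\qquad M_{H|s_J}=M_H-M_{HJ}(D_{s_J}+M_J)^{-1}M_{JH}.\tag{3}$$

The two factors are the marginal law of $s_J$ and the conditional law of $s_H$.

**Lemma 2.** *If the target is block diagonal, then a direct sum of strict local maxima for its blocks is a strict local maximum of $\Phi$ on all of $\mathcal K$.*

## 3 Families of maxima: number and depth

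Let $\Pi=VV^\top$, where $V\in\mathbb R^{n\times k}$ has orthonormal columns. The law $P_\Pi$ is supported on $k$-sets, and $P_\Pi(S)=\det(V_S)^2$, where $V_S$ consists of the rows indexed by $S$.

**Definition 1.** The projection $\Pi$ is *uniform* if all the minors $\det V_S$ are nonzero. A *cell* is the set of uniform projections with a given sign vector $(\operatorname{sgn}\det V_S)_{|S|=k}$, taken up to a global sign.

Any basis of the range of $\Pi$ may be used to compute its sign vector. Let $c(n,k)$ be the number of nonempty cells.

**Proposition 1.** *Let $\Pi^*$ be a uniform projection of rank $k$, with $0<k<n$. Every cell of rank $k$ contains a nonempty compact set $Z$ with the following property. For each $\delta>0$, and every $K^*\in\mathcal K$ sufficiently close to $\Pi^*$, the function $\Phi$ has a local maximum in $\mathcal K$ within distance $\delta$ of $Z$.*

Cells correspond to realizable uniform oriented matroids, whose enumeration goes back to Goodman and Pollack [9] and Alon [1]. We include a short proof of the bound

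$$c(n,k)\ \ge\ \prod_{i=1}^{n-k}\prod_{j=1}^{k}\left(1+\binom{i+j-2}{i-1}\right).\tag{4}$$

**Theorem 2.** *Let $N(n)$ be the largest number of inequivalent strict spurious maxima of (1), over all targets on $n$ items. For all large $n$,*

$$2^{n^3/10}\ \le\ N(n)\ \le\ 2^{(1/2+o(1))n^3}.$$

*The lower bound holds for almost every target in a nonempty open subset of $\mathcal K$.*

Some cells are extremely thin, and the maxima they carry are correspondingly poor. Our construction uses repeated squaring, an idea applied to point configurations by Goodman, Pollack and Sturmfels [10].

**Theorem 3.** *Let $n\ge9$. For almost every target in a nonempty open subset of $\mathcal K$, there is a strict local maximum with*

$$\mathcal D\ \ge\ \left(n^{-9}\,2^{\lfloor n/3\rfloor-2}-n\right)\log2 .$$

By comparison, $\mathcal D(I/2)\le n\log2$ for every target. A local maximum can therefore be exponentially worse than a kernel that ignores the data.

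## 4 Well-conditioned targets and the Hessian spectrum

The matrices $L^*$ of Section 3 are ill-conditioned. We now consider the opposite extreme.

Let $E$ be the set of pairs in $[n]$. Write $d\in\mathbb R^n$ for the diagonal of $M$ and $x\in\mathbb R^E$ for its off-diagonal entries. A *signing* is a vector $A\in\{\pm1\}^E$, also regarded as a symmetric matrix with zero diagonal.

**Theorem 4.** *Fix $n\ge3$ and a signing $A$, and let $M^*=\varepsilon A$. For all small $\varepsilon>0$:*

1. *The function $\Phi$ has exactly $3^{\binom n2}$ critical points $M_\sigma$, indexed by $\sigma\in\{0,\pm1\}^E$. They satisfy $d=O(\varepsilon^4)$ and $x=\varepsilon\sigma+O(\varepsilon^3)$.*
2. *In the coordinates $(d,x)$, the Hessian at $M_\sigma$ has $n$ eigenvalues $-1+O(\varepsilon^2)$. The others are $(2-6\sigma_e^2)\varepsilon^2+O(\varepsilon^3)$, for $e\in E$.*
3. *The local maxima are the $M_\sigma$ for which $\sigma$ is a signing. They form $2^{\binom{n-1}2}$ orbits, and*

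$$\mathcal D(M_\sigma)=8\tau\varepsilon^6+O(\varepsilon^7),$$

*where $\tau$ is the number of triangles on which $\sigma$ and $A$ have different products.*

In particular, $L^*$ may be arbitrarily close to $I$, and it may be invariant under all permutations of the items. The next result shows that a target need not be close to a projection or to $I/2$.

**Theorem 5.** *Fix $0<a<1/2$. Let $M^*$ be symmetric, with zero diagonal and independent $\mathcal N(0,a^2/n)$ entries above the diagonal. With probability tending to one as $n\to\infty$, we have $\|M^*\|<1$ and $\Phi$ has a spurious local maximum.*

Since $\|M^*\|\to2a$ in probability, values $a>1/2$ do not give valid kernels.

## 5 Gradient flow

By *gradient flow* we mean ascent of $\Phi$ for the Frobenius metric, in either $K$ or $L$. Trajectories exist for all positive time because the superlevel sets are compact.

We consider both random initialization and the *moment-matching* initialization of [8]. With exact moments, the latter is $K_{ij}=|K^*_{ij}|$. It reproduces the inclusion probabilities of all items and all pairs.

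**Theorem 6.**

1. *Let $n\ge3$, and let $\mu$ be any probability law on $\mathcal K$ with a density. There is a signing $A$ such that, for the target $M^*=\varepsilon A$, gradient flow started from $\mu$ converges to a nondegenerate spurious maximum with probability at least*

   $$1-2^{-\binom{n-1}2}-o(1)\qquad(\varepsilon\to0).$$

2. *For every $\kappa>1$ there is $c>0$ with the following property. For each $n\ge3$, there is a nonempty open set of targets, with $L^*$ of condition number less than $\kappa$, for which:*
   - *there is a local maximum with $\mathcal D\ge cn$;*
   - *gradient flow from the moment-matching initialization satisfies $\mathcal D\ge cn$ at all times.*

## Concluding Comments

A correct model and unlimited data do not make the DPP likelihood benign. Near projections, its maxima reflect the combinatorics of vector configurations, which accounts for both their number and their depth. Near independence, they are indexed by signed complete graphs. Each strict maximum also gives a nearby maximum of the empirical likelihood for sufficiently large samples, by uniform convergence on compact sets.

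The results have limits. We do not quantify the neighborhoods in Theorems 2 and 3. In Theorem 6(1), $\varepsilon$ depends on $n$ and $\mu$, so the flow misses the kernel but its divergence is small. The linear gap in Theorem 6(2) is proved for the moment-matching initialization only. Whether a linear gap also occurs from dense random initializations is left open.

## A Supplementary material for Section 2

### A.1 Proof of Lemma 1

Write $p_S=P_{K^*}(S)$. The critical points are the solutions in $\mathcal K$ of

$$\sum_Sp_S\,\nabla P_K(S)\prod_{T\ne S}P_K(T)=0.\tag{5}$$

These are polynomial equations of degree at most $\Delta=n2^n$ in $\nu=n(n+1)/2$ variables.

(1) The critical set is semialgebraic, so it is locally connected by piecewise smooth paths. The function $\Phi$ is constant along such paths. A strict local maximum is therefore an isolated real solution of (5). By [19], the real solution set has at most $\Delta(2\Delta-1)^{\nu-1}\le(2\Delta)^\nu$ connected components.

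(2) We use a residue argument of the kind familiar from likelihood geometry; compare [14]. The polynomials $K\mapsto P_K(S)$ are linearly independent, as evaluation at diagonal $0/1$ matrices shows. Hence, for almost every target, the numbers $p_S$ are linearly independent over $\mathbb Q$.

Suppose that such a target has infinitely many critical points. The critical set then contains a smooth arc lying on an irreducible complex algebraic curve. Let $C$ be the smooth projective model of this curve. The meromorphic form $\sum_Sp_S\,\mathrm d\log P_K(S)$ vanishes along the arc, and so vanishes on $C$. Taking its residue at any $z\in C$ gives

$$\sum_Sp_S\operatorname{ord}_zP_K(S)=0.$$

The orders are integers, so they all vanish. Every $P_K(S)$ is therefore constant on $C$. This is impossible, since only finitely many kernels in $\mathcal K$ define a given law.

Finally, a non-strict local maximum is a limit of other local maxima, which finiteness excludes.

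(3) For $n=1$, $\Phi$ is concave. For $n=2$, the law is an injective affine function of $(K_{11},K_{22},\det K)$, and $\Phi$ is a strictly concave function of the law.

If $K_{12}\ne0$, these three quantities are local coordinates, so a critical point is global. If $K_{12}=0$, criticality forces $K_{ii}=K^*_{ii}$. Increasing $K_{12}^2$ to $(K^*_{12})^2$ then moves the law along a segment to the target law. This strictly increases $\Phi$ unless $K=K^*$. ∎

### A.2 Proof of Lemma 2

By induction, it suffices to treat two blocks $H,J$, with likelihoods $\Phi_H,\Phi_J$ and strict local maxima $M_H^\circ,M_J^\circ$. Under the target, $s_H$ and $s_J$ are independent. So (3) gives

$$\Phi(M)=\Phi_J(M_J)+\mathbb E_{s_J}\Phi_H(M_{H|s_J}).$$

If $M$ is near $M_H^\circ\oplus M_J^\circ$, every $M_{H|s_J}$ is near $M_H^\circ$. Hence $\Phi(M)\le\Phi_J(M_J^\circ)+\Phi_H(M_H^\circ)$.

Equality requires $M_J=M_J^\circ$ and $M_{H|s_J}=M_H^\circ$ for all $s_J$. Comparing $s_J=\mathbf 1$ with $s_J=-\mathbf 1$ gives

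$$M_{HJ}\left[(I+M_J)^{-1}+(I-M_J)^{-1}\right]M_{JH}=0.$$

The bracket is positive definite. Thus $M_{HJ}=0$, and then $M_H=M_H^\circ$. ∎

## B Supplementary material for Section 3

### B.1 Proof of Proposition 1

On the closure $\overline{\mathcal K}$, define

$$\Psi(K)=\sum_{|S|=k}P_{\Pi^*}(S)\log P_K(S).$$

A cell is open in the compact manifold of rank-$k$ projections, and $\Psi\to-\infty$ at its boundary. Hence $\Psi$ attains its maximum $\psi$ over the cell on a nonempty compact set $Z$.

*Step 1: the set $Z$ is locally maximal in $\overline{\mathcal K}$.* Let $K\in\overline{\mathcal K}$ be near $Z$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $\pi(K)$ be the projection onto its top $k$ eigenvectors, and set

$$\eta=\sum_{i\le k}(1-\lambda_i)+\sum_{i>k}\lambda_i.$$

By [13, Theorem 7], $P_K$ is obtained by keeping eigenvector $i$ independently with probability $\lambda_i$, and then sampling from the projection onto the kept vectors. The size of the sample equals the number of vectors kept.

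Exactly the first $k$ vectors are kept with probability at most $e^{-\eta}$. Any other choice of $k$ vectors drops one of the first $k$ and keeps one of the rest. This event has probability at most $\eta^2$. Thus

$$P_K(S)\le e^{-\eta}P_{\pi(K)}(S)+\eta^2\qquad(|S|=k).\tag{6}$$

Let $U=\{K\in\overline{\mathcal K}:\operatorname{dist}(K,Z)\le\delta\}$. We may decrease $\delta$ so that, on $U$, the projection $\pi(K)$ lies in the cell, and both $P_K(S)$ and $P_{\pi(K)}(S)$ are bounded away from zero for $|S|=k$. Then (6) gives $\Psi(K)\le\Psi(\pi(K))-\eta+O(\eta^2)$. After decreasing $\delta$ again,

$$\Psi(K)\le\Psi(\pi(K))-\eta/2\qquad(K\in U).$$

Therefore $\Psi<\psi$ on $U\setminus Z$. By compactness, there is $\gamma>0$ such that $\Psi\le\psi-4\gamma$ on the shell $\{K\in\overline{\mathcal K}:\operatorname{dist}(K,Z)=\delta\}$.

*Step 2: perturbing the target.* Fix $K_1\in U\cap\mathcal K$ with $\Psi(K_1)>\psi-\gamma$. As $K^*\to\Pi^*$, we have $\Phi(K_1)\to\Psi(K_1)$. Every term of (1) is nonpositive, so

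$$\Phi(K)\le\sum_{|S|=k}P_{K^*}(S)\log P_K(S).$$

The right side converges to $\Psi$ uniformly on $U$. For $K^*$ close to $\Pi^*$, it follows that $\Phi(K_1)>\psi-2\gamma$, while $\Phi<\psi-3\gamma$ on the shell.

Since $K^*\in\mathcal K$, we also have $\Phi=-\infty$ on $\partial\mathcal K$. The maximum of $\Phi$ over $U$ is thus attained in $\mathcal K$ and off the shell. It is a local maximum. ∎

### B.2 Proof of (4) and Theorem 2

Stack $I_k$ above an $(n-k)\times k$ matrix $B$. The first maximal minor of the resulting matrix is $1$. Its other maximal minors are, up to fixed signs, the square minors of $B$. It therefore suffices to count the sign patterns of the minors of $B$.

Choose the entries of $B$ in lexicographic order, keeping them algebraically independent over $\mathbb Q$. The number of minors with last row $i$ and last column $j$ is

$$\sum_\ell\binom{i-1}\ell\binom{j-1}\ell=\binom{i+j-2}{i-1}.$$

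When $B_{ij}$ is to be chosen, each of these minors is a nonconstant affine function of $B_{ij}$, with coefficients that are already fixed.

Distinct minors of a generic matrix are nonproportional irreducible polynomials. By Gauss's lemma, their roots in $B_{ij}$ are distinct rational functions of the earlier entries. By algebraic independence, these roots are distinct real numbers. They cut the line into $1+\binom{i+j-2}{i-1}$ intervals, and each interval contains admissible values of $B_{ij}$.

Different intervals give different signs to some minor that later entries do not affect. This proves (4).

Now take $k=\lfloor n/2\rfloor$. By Stirling's formula, the logarithm of the right side of (4) is

$$\frac{n^3}8\int_0^1\!\!\int_0^1\big[(u+v)\log(u+v)-u\log u-v\log v\big]\,du\,dv+o(n^3)=\frac{4\log2-1}{24}\,n^3+o(n^3).$$

The constant satisfies $(4\log2-1)/(24\log2)>0.106$.

The sets $Z$ of different cells are disjoint and compact. Proposition 1, with $\delta$ small, therefore gives $c(n,k)$ distinct local maxima for all targets near $\Pi^*$. By Lemma 1(2), they are strict for almost every such target. Each orbit has at most $2^{n-1}$ elements, and only one orbit is global. This proves the lower bound. The upper bound is Lemma 1(1). ∎

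### B.3 Proof of Theorem 3

Let $h=\lfloor n/3\rfloor-2$. We construct a cell of rank 3 in which every projection gives some triple probability less than $2^{-2^h}$.

Take the first three rows of an $n\times3$ matrix to be $I_3$. Write each remaining row as $(1,x_p,y_p)$, and regard it as a point $p$ of the plane. Choose three points as follows:

- a point $o$ with $x_o,y_o>0$;
- a point $a$ with $x_a<0$ and $y_a>y_o$;
- a point $b$ with $x_b>x_o$ and $y_b<0$.

We also require that $o$ lie strictly below the line through $a$ and $b$.

Given points $u,w$ with $x_u>0$ and $y_w>0$, a *product step* adds points $q,r,p$ satisfying

$$x_q>x_u,\quad 0<y_q<y_o;\qquad y_r>y_w,\quad x_ry_q>x_qy_r;\qquad x_p>x_r,\quad y_px_o>x_py_o.$$

Apply this step to $(u,w)=(b,a)$ to obtain $p_1$. Then apply it to $(p_j,p_j)$ to obtain $p_{j+1}$, for $1\le j<h$. This uses $6+3h\le n$ rows, and any other rows are arbitrary.

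The conditions can be satisfied successively, and they are open. A small perturbation therefore makes all maximal minors nonzero, which defines a cell. Each condition above prescribes the sign of a maximal minor.

Consider any member of this cell. By a change of basis and positive row scalings, we can put it in the above form with $o=(1,1)$. All the listed inequalities then hold.

The line through $a$ and $b$ has negative slope and passes above $(1,1)$. Its intercepts $\alpha,\beta$ on the two axes are thus positive and satisfy $1/\alpha+1/\beta<1$. Also $x_b>\alpha$ and $y_a>\beta$. Hence $x_by_a>\alpha\beta>4$.

In a product step, $y_p>x_p>x_r>x_qy_r/y_q>x_uy_w$. By induction, both coordinates of $p_j$ exceed $2^{2^j}$.

Let $[i,j,l]$ denote the minor on rows $i,j,l$. Then

$$\left|\frac{[1,3,p_h]\,[2,3,o]}{[2,3,p_h]\,[1,3,o]}\right|=\frac{x_{p_h}}{x_o}>2^{2^h}.$$

The left side is invariant under changes of basis and row scalings. We may therefore evaluate it in an orthonormal basis $V$, where every minor has absolute value at most one. One of the two triples in the denominator then has $\det(V_S)^2<2^{-2^h}$, as claimed.

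Now let $\Pi^*$ project onto the column space of the matrix with rows $(1,i,i^2)$, $i\in[n]$. Its maximal minors are Vandermonde determinants between $2$ and $n^3$. Hence $P_{\Pi^*}(S)>n^{-9}$ for every triple $S$, and the same holds for nearby targets.

Apply Proposition 1 to our cell, with $\delta$ small. Since $Z$ is compact, the resulting local maximum $K$ has $P_K(S)<2^{-2^h}$ for some triple $S$. Thus $\Phi(K)\le-n^{-9}2^h\log2$. On the other hand, $\Phi(K^*)\ge-n\log2$. This proves the bound, and strictness follows from Lemma 1(2). ∎

## C Supplementary material for Section 4

In C.1, C.2 and Appendix D, implicit constants depend only on $n$. The symbol $|\cdot|$ denotes the maximum norm, and $\mathbb E$ is the average over uniform $s\in\{\pm1\}^n$.

### C.1 Expansion of the gradient

**Lemma 3.** *Let $M^*=\varepsilon A$ with $\varepsilon\ge0$, and let $\rho=\max(\varepsilon,|d|,|x|)$. As $\rho\to0$,*

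$$\partial_{d_i}\Phi=-d_i+O(|d|^2+\rho^4),\qquad \partial_{x_e}\Phi=2x_e(\varepsilon^2-x_e^2)+O(\rho|d|^2+\rho^5).\tag{7}$$

*If $\varepsilon=0$, the only critical point of $\Phi$ is $M=0$.*

**Proof.** Write $f=f_M$ and $f^*=f_{M^*}$. Since $\mathbb Ef=1$ for all $M$, we have $\partial\Phi=\mathbb E[(f^*-f)\,\partial f/f]$. By (2),

$$f^*-f=-\sum_id_is_i+\sum_{i<j}(x_{ij}^2-\varepsilon^2-d_id_j)s_is_j+O(\rho^3),$$

$$\partial_{x_{ij}}f=-2x_{ij}s_is_j+O(\rho^2).$$

Both remainders contain only monomials of degree at least three in $s$.

Put $\omega=|d|+\rho^2$. Then $f^*-f=O(\omega)$, $1/f=1+O(\omega)$ and $\partial_{d_i}f=s_i+O(\omega)$. Orthonormality of the monomials gives

$$\partial_{d_i}\Phi=-d_i+O(\omega^2),\qquad\partial_{x_{ij}}\Phi=2x_{ij}(\varepsilon^2-x_{ij}^2+d_id_j)+O(\rho^5+\rho\omega^2).$$

This proves (7).

Now let $\varepsilon=0$ and fix $i$. Let $J=[n]\setminus\{i\}$, $v=M_{Ji}$ and $Q(s_J)=v^\top(D_{s_J}+M_J)^{-1}v$. Replace $(d_i,v)$ by $(td_i,\sqrt t\,v)$. By (3), along this curve,

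$$\Phi=\text{const}+\tfrac12\,\mathbb E\log\big(1-t^2(d_i-Q)^2\big).$$

The derivative at $t=1$ vanishes only if $Q\equiv d_i$. If $v\ne0$, then $Q(\mathbf 1)>0>Q(-\mathbf 1)$. A critical point therefore has $v=0$ and $d_i=0$, for every $i$. ∎

### C.2 Proof of Theorem 4

We first locate the critical points. In the coordinate $L$, the critical point equation is

$$\sum_SP_{K^*}(S)\,L_S^{-1}=(I+L)^{-1},$$

where each $L_S^{-1}$ is padded with zeros. All terms are positive semidefinite, so $P_{K^*}([n])\,L^{-1}\preceq I$. Passing to complements of sets replaces $L$ by $L^{-1}$, and gives $P_{K^*}(\emptyset)\,L\preceq I$.

For small $\varepsilon$, all critical points thus lie in a fixed compact subset of $\mathcal K$. By the last assertion of Lemma 3, they tend uniformly to $M=0$ as $\varepsilon\to0$.

At a critical point, the first equation of (7) gives $|d|=O(\rho^4)$. Suppose that $|x|\ge2\varepsilon$. Then $\rho=|x|$, and the second equation, at a largest coordinate, gives $\tfrac32\rho^3\le O(\rho^5)$. This is impossible for small $\rho$. Hence $|x|<2\varepsilon$ and $d=O(\varepsilon^4)$.

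Substitute $d=\varepsilon^2u$ and $x=\varepsilon y$. By (7), the gradient of $\varepsilon^{-4}\Phi$ with respect to $(u,y)$ extends analytically to $\varepsilon=0$, and equals

$$\big(-u,\ (2y_e(1-y_e^2))_{e\in E}\big)+O(\varepsilon^2).$$

At $\varepsilon=0$, its zeros are the points $(0,\sigma)$ with $\sigma\in\{0,\pm1\}^E$. All of them are nondegenerate. The implicit function theorem, together with the bounds just proved, gives part (1).

Undoing the scaling, the blocks of the Hessian are

$$\Phi_{dd}=-I+O(\varepsilon^2),\qquad\Phi_{dx}=O(\varepsilon^3),\qquad\Phi_{xx}=\varepsilon^2\operatorname{diag}(2-6\sigma_e^2)+O(\varepsilon^4).$$

Weyl's inequality gives part (2). In particular, $M_\sigma$ is a local maximum exactly when no $\sigma_e$ vanishes.

By uniqueness, $D_sM_\sigma D_s=M_{D_s\sigma D_s}$. The orbit of a signing has $2^{n-1}$ elements, so there are $2^{\binom n2-(n-1)}=2^{\binom{n-1}2}$ orbits of maxima.

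Finally, at a maximum $M_\sigma$, formula (2) gives

$$f^*-f=2\varepsilon^3\sum_{i<j<l}(A_{ij}A_{jl}A_{il}-\sigma_{ij}\sigma_{jl}\sigma_{il})\,s_is_js_l+O(\varepsilon^4).$$

Since $f^*=1+O(\varepsilon^2)$, Taylor expansion gives

$$\mathcal D=\tfrac12\mathbb E[(f^*-f)^2/f^*]+O(\varepsilon^9)=8\tau\varepsilon^6+O(\varepsilon^7).\qquad∎$$

### C.3 Proof of Theorem 5

Choose $\gamma>0$ with $2a<1-2\gamma$. Then $\|M^*\|\le1-2\gamma$ with probability $1-o(1)$. Fix a constant $T>128\gamma^{-4}$.

Take $\lfloor n/3\rfloor$ disjoint triples, and reveal only the entries within these triples. With probability $1-o(1)$, some triple $\{i,j,l\}$ has all three off-diagonal entries of absolute value in $[T/\sqrt n,\,2T/\sqrt n]$. Choose the first such triple. Let $M'$ be obtained from $M^*$ by reversing the sign of $\xi=M^*_{ij}=M^*_{ji}$. On the event $\|M^*\|\le1-2\gamma$, we have $\|M'\|\le1-\gamma$ for large $n$.

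*The cost of reversing the sign.* Set

$$J=[n]\setminus\{i,j\},\quad u=M^*_{Ji},\quad v=M^*_{Jj},\quad G=(D_{s_J}+M^*_J)^{-1},\quad w=u^\top Gv.$$

By (3), $s_J$ has the same law under $M^*$ and $M'$. The two conditional $2\times2$ matrices differ only in their off-diagonal entries, which are $\xi-w$ and $-\xi-w$. Each of the four conditional probabilities therefore changes by $|\xi w|$.

The inverse of the Schur complement of $D_s+M'$ on $\{i,j\}$ is a principal submatrix of $(D_s+M')^{-1}$. It thus has norm at most $1/\gamma$, so each conditional probability under $M'$ is at least $\gamma^2/4$. Bounding the divergence by the $\chi^2$-divergence gives

$$\mathcal D(M')\le16\gamma^{-2}\xi^2\,W,\qquad W=\sum_{s_J}P_{M^*_J}(s_J)\,w^2.$$

Condition also on $M_J^*$, and suppose that $\|M_J^*\|\le1-\gamma$. Apart from $u_l$ and $v_l$, the entries of $u$ and $v$ are still independent and centered. Every row and column of $G$ has Euclidean norm at most $1/\gamma$. For each $s_J$, the conditional mean of $w^2$ is therefore at most

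$$\gamma^{-2}\left(\frac{a^4}n+\frac{8a^2T^2+16T^4}{n^2}\right)\le\frac1{\gamma^2n}$$

for large $n$. Apply Markov's inequality to $W$. With probability at least $1-1/T-o(1)$,

$$\mathcal D(M')\le\frac{64\,T^3}{\gamma^4n^2}<\frac{T^4}{2n^2}.\tag{8}$$

*The barrier.* Suppose that $M_e=0$ for an edge $e$ of the chosen triangle. The endpoints of $e$ are then independent under $M$. By data processing, $\mathcal D(M)$ is at least their mutual information under $M^*$.

Under $M^*$, their joint probabilities are $(1\pm(M^*_e)^2)/4$ and their marginals are uniform. Pinsker's inequality gives

$$\mathcal D(M)\ge\tfrac12(M_e^*)^4\ge\frac{T^4}{2n^2}.\tag{9}$$

Let $\mathcal O$ be the open set of kernels whose product around the triangle has the opposite sign to that of $M^*$. It contains $M'$, and it contains no kernel equivalent to $M^*$. By (8), (9) and compactness of the sublevel sets of $\mathcal D$, the minimum of $\mathcal D$ over $\mathcal O$ is attained. The minimizer is a spurious local maximum of $\Phi$.

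Since $T$ can be arbitrarily large, the probability tends to one. ∎

## D Supplementary material for Section 5

In the coordinate $M$, both metrics are smooth, and at $M=0$ each is a multiple of the Frobenius metric. The gradient in (7) has size $O(|d|+\rho^3)$. After a constant rescaling of time, either flow for the target $\varepsilon A$ therefore satisfies

$$\dot d_i=-d_i+O(\rho|d|+\rho^4),\qquad\dot x_e=x_e(\varepsilon^2-x_e^2)+O(\rho|d|+\rho^4).\tag{10}$$

### D.1 Trapping regions

For a signing $\sigma$, put $z_e=\sigma_ex_e$ and

$$R_\sigma=\big\{\varepsilon/2\le z_e\le r_0,\quad z_e\le2z_{e'},\quad|d_i|\le z_e^3\quad\text{for all }e,e',i\big\}.$$

**Lemma 4.** *There is $r_0=r_0(n)>0$ such that, for all small $\varepsilon>0$ and all signings $A,\sigma$, every trajectory that meets $R_\sigma$ converges to $M_\sigma$.*

**Proof.** Take $\varepsilon\le r_0/2$. On $R_\sigma$ we have $\rho\le2\min_ez_e$, and the errors in (10) are $O(\rho^4)$. For small $r_0$, the vector field points strictly inward at each active constraint:

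- If $z_e=\varepsilon/2$, then $\dot z_e=\tfrac38\varepsilon^3+O(\varepsilon^4)>0$.
- If $z_e=r_0$, then $\dot z_e\le-\tfrac34r_0^3+O(r_0^4)<0$.
- If $z_e=2z_{e'}$, then the derivative of $\log(z_e/z_{e'})$ is $-3z_{e'}^2+O(\rho^3)<0$.
- If $|d_i|=z_e^3$, then the derivative of $|d_i|-z_e^3$ is $-z_e^3+O(\rho^4)<0$.

Thus the compact set $R_\sigma$ is forward invariant. Limit points of a gradient trajectory are critical. By Theorem 4, the only critical point with all $z_e\ge\varepsilon/2$ is $M_\sigma$. ∎

### D.2 The flow for the independent target

**Lemma 5.** *Let $\varepsilon=0$. For almost every initial point there is a signing $\sigma$ such that, as $t\to\infty$,*

$$M(t)\to0,\qquad x/|x|\to\sigma,\qquad d=O(|x|^4).$$

**Proof.** The superlevel sets are compact and $0$ is the only critical point. Hence every trajectory converges to $0$.

*Reduction to a center manifold.* The linearization of (10) at $0$ is $\dot d=-d$, $\dot x=0$. We use the center manifold theorem, together with the strong stable foliation [5, 12]. It provides:

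- a locally invariant $C^6$ graph $d=g(x)$, with $g(0)=0$ and $g'(0)=0$;
- a $C^1$ submersion from a neighborhood of $0$ onto this graph, such that each trajectory staying near $0$ approaches the trajectory of its image exponentially fast.

Initially we know that $g=O(|x|^2)$ and $g'=O(|x|)$, so $\dot x=O(|x|^3)$ on the graph. Invariance gives $g'(x)\dot x=-g+O(|x||g|+|x|^4)$. Hence $g=O(|x|^4)$, and the reduced equation is

$$\dot x_e=-x_e^3+O(|x|^4).$$

Its nonzero solutions decay no faster than a multiple of $t^{-1/2}$. Exponentially small errors therefore do not affect the conclusions of the lemma. Moreover, preimages of null sets under the submersion, and under the flow maps at integer times, are null. It suffices to prove the claim for almost every solution of the reduced equation.

*Blow-up.* Write $x=r\theta$ with $\|\theta\|_2=1$, and use the time $t_1$ given by $\mathrm dt_1=r^2\,\mathrm dt$. With $q(\theta)=\sum_e\theta_e^4\ge1/\binom n2$, we obtain

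$$r'=-r\big(q(\theta)+O(r)\big),\qquad\theta_e'=\theta_e\big(q(\theta)-\theta_e^2\big)+O(r).\tag{11}$$

This vector field has a $C^1$ extension across $r=0$. Since $r\to0$, the first equation shows that $t_1\to\infty$ and that $r$ decays exponentially in $t_1$.

The second equation reads $\theta'=-\tfrac14\operatorname{grad}q+O(r)$, with the gradient taken on the sphere. Integrating the derivative of $q$ gives $\int\|\operatorname{grad}q\|^2\,\mathrm dt_1<\infty$. Since $\theta'$ is bounded, $\operatorname{grad}q\to0$.

The critical points of $q$ are the unit vectors whose nonzero coordinates have equal absolute value. There are finitely many, so $\theta$ converges to one of them, say $\bar\theta$.

Suppose that $\bar\theta_e=0$ for some $e$. The linearization of (11) at $(0,\bar\theta)$ then has the eigenvalue $q(\bar\theta)>0$ in the direction of $\theta_e$. By the center-stable manifold theorem [20, Theorem III.7], trajectories that remain near this equilibrium lie in a $C^1$ submanifold of positive codimension. The points converging to it therefore form a null set.

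For almost every solution, all coordinates of $\bar\theta$ are thus nonzero, and we take $\sigma=\operatorname{sgn}\bar\theta$. ∎

### D.3 Proof of Theorem 6

(1) Let $M_0$ satisfy the conclusion of Lemma 5, with signing $\sigma=\sigma(M_0)$. At some finite time, its trajectory for $\varepsilon=0$ satisfies

$$0<z_e<r_0,\qquad z_e<2z_{e'},\qquad|d_i|<z_e^3\qquad\text{for all }e,e',i.$$

By continuous dependence, the trajectory for the target $\varepsilon A$ lies in $R_\sigma$ at that time, for all small $\varepsilon$ and every signing $A$. By Lemma 4, it converges to $M_{\sigma(M_0)}$.

The signing $\sigma(M_0)$ does not depend on $A$. Among the $2^{\binom{n-1}2}$ orbits of signings, choose $A$ in one that is least likely to contain $\sigma(M_0)$ when $M_0\sim\mu$. Whenever $\sigma(M_0)$ lies outside this orbit, the limit is a nondegenerate spurious maximum for all small $\varepsilon$. Fatou's lemma gives the claim.

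(2) Fix $\varepsilon>0$ small enough for Theorem 4 and Lemma 4 with $n=3$. Let $M^*$ be the direct sum of $\lfloor n/3\rfloor$ blocks of size three, each with zero diagonal and off-diagonal entries $-\varepsilon$, and at most two zero blocks of size one. Then $\|M^*\|=2\varepsilon$. For small $\varepsilon=\varepsilon(\kappa)$, the matrix $L^*=(I+M^*)(I-M^*)^{-1}$ has condition number less than $\kappa$.

The moment-matching initialization is block diagonal, with entries $+\varepsilon$ in place of $-\varepsilon$. Both $\Phi$ and the metric are invariant under conjugation by $D_s$. The block diagonal matrices are exactly those fixed by all $D_s$ with $s$ constant on blocks, so they are preserved by the flow. On these matrices, $\Phi$ is a sum over the blocks and the flow decouples.

Each block of size three starts in $R_{(1,1,1)}$, and so converges to $M_{(1,1,1)}$ by Lemma 4. The blocks of size one stay at zero. By Lemma 2, the limit $M^\circ$ is a strict local maximum. It satisfies $\mathcal D(M^\circ)=\lfloor n/3\rfloor c_0$, where $c_0=8\varepsilon^6+O(\varepsilon^7)>0$ does not depend on $n$. Put $c=c_0/6$, so that $\mathcal D(M^\circ)>cn$.

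Choose a closed ball $B$ about $M^\circ$ such that $\mathcal D>cn$ on $B$ and $\max_{\partial B}\Phi<\Phi(M^\circ)$. At some finite time, the trajectory is at an interior point of $B$ where $\Phi>\max_{\partial B}\Phi$.

The initialization and the flow depend continuously on the target. These strict inequalities therefore hold for all targets in a neighborhood of $M^*$. For each such target, $B$ contains a local maximum in its interior, and the trajectory never leaves $B$ after that time. Since $\mathcal D$ is nonincreasing along the flow, $\mathcal D\ge cn$ at all times. ∎
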